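# The Cost of Shift Invariance in Convolutional Arithmetic Circuits with Square Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shashua showed that a deep convolutional arithmetic circuit with square pooling and constant width attains, under interleaved partitions, separation rank exponential in the number $N$ of input patches. They related this preference to natural images. We ask how much of it survives when the realized function must be invariant to cyclic shifts of the $\sqrt N\times\sqrt N$ patch array.

If the width $r$ is at most $\sqrt N/8$, the preference disappears: no partition has higher separation rank than the coarse top–bottom one. At width $8\sqrt N$, separation rank $2^{\sqrt N/2-1}$ becomes attainable, provided weights may depend on position within a pooling window. With such weights and a fixed number of representation functions, the largest log-separation rank over all partitions is $\Theta(\min\{\sqrt N\log r,N\})$ for $r\ge N^{1/2+\epsilon}$. The upper bound rests on a new inequality that controls every matricization rank of a grid-indexed tensor through its rows and columns. In contrast, when $\sqrt N$ is a power of four, strip-shaped pooling realizes a shift-invariant function of separation rank $2^{N/2-\sqrt N}$ with width 32.

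## 1 Introduction

Two properties of natural images are commonly invoked to explain the design of convolutional networks. Nearby pixels are strongly correlated, and the statistics are the same at every location. Cohen and Shashua (2017) formalized the connection to the first property for *convolutional arithmetic circuits*, which have linear activations and product pooling. Consider an $n\times n$ array of $N=n^2$ patches, and a deep network of width $r\ge2$ with $2\times2$ pooling. Its separation rank under the top–bottom partition is at most $r$. Under the checkerboard partition it is at least $2^{N/4}$ for almost all weights.

Later work refined this picture. Levine et al. (2018) related the separation ranks of these networks to minimal cuts, and Buczyńska (2018) computed matricization ranks of generic tree tensor network states. These results concern maximal or generic ranks, and do not restrict the function to respect the second property. Networks with subsampling are not automatically shift invariant (Azulay and Weiss, 2019), but one might hope that suitable weights achieve invariance while retaining the favored correlations.

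We show that for square pooling this hope fails, and we quantify the failure. Throughout, invariance is to cyclic shifts of the patch array, and weights may vary with location. For a fixed number of representation functions, the largest separation rank of a shift-invariant function, over all partitions, behaves as follows.

| Width | Largest separation rank |
|---|---|
| $r\le n/8$ | at most $r$, attained by the top–bottom partition |
| $r\ge 8n$ | at least $2^{n/2-1}$ |
| $r\ge\max\{8n,n^{1+\epsilon}\}$ | $2^{\Theta(\min\{n\log r,\,N\})}$ |

Thus there is a threshold at width $\Theta(\sqrt N)$, below which the deep network obeys the same rank bound as a shallow one. Recovering the rank $2^{\Omega(N)}$ of Cohen and Shashua, under any partition, requires width $2^{\Omega(\sqrt N)}$. A different pooling geometry recovers it with constant width. We also give upper bounds in terms of $L^2$ distance from separability, and these tolerate small approximation errors.

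The closest earlier tool we know of is the rank inequality conjectured by Cadney et al. (2014) and proved by Song et al. (2021). It bounds the rank under the symmetric difference of two partitions, and it suffices for our checkerboard bound. An arbitrary partition cannot be built from $O(n)$ rows and columns by $O(n)$ set operations, so the general bound needs a different argument. On the structural side, Florido-Llinàs et al. (2024) study translation-invariant matrix product states that are *assumed* to behave similarly under all bipartitions. Our narrow-width theorem *derives* low rank under all partitions from low rank under two.

Sec. 2 collects background, and sec. 3 describes the networks. Sec. 4 states the main results, and sec. 5 compares pooling geometries. Sec. 6 discusses limitations. Proofs are in app. A, and the $L^2$ results are in app. B.

## 2 Preliminaries

Let $n=2^L\ge8$ and $\Lambda=\mathbb Z_n^2$. Elements of $\Lambda$ are called *sites*. Intervals and rectangles are cyclic, and logarithms are base 2. A *half* is a set of $n/2$ consecutive rows (horizontal) or columns (vertical).

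Let $\mathcal A\ne0$ be a tensor with one mode of dimension $M\ge2$ per site. For $I\subseteq\Lambda$, the matricization of $\mathcal A$ w.r.t. $(I,I^c)$ arranges its entries in a matrix whose rows are indexed by the modes in $I$. We denote its rank by $\mathrm{rk}_{\mathcal A}(I)$, omitting the subscript when it is clear. The Kronecker product is denoted $\odot$.

We will need ranks between two sets that do not cover all sites. Put $E_S=\bigotimes_{p\in S}\mathbb R^M$, and view $\mathcal A$ as a linear functional on $E_\Lambda$. A *background* is a tuple $z=(z_p)_{p\in\Lambda}$ of vectors in $\mathbb R^M$. For inputs $a\in E_S,\ b\in E_T,\dots$ on disjoint sets, let $\langle a,b,\dots\rangle_z$ be the value of $\mathcal A$ on their tensor product, with $z_p$ placed at every remaining site $p$. Define
$$\rho(S,T)=\max_z\ \mathrm{rank}\big(\langle\cdot,\cdot\rangle_z\text{ on }E_S\times E_T\big).$$
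This quantity is symmetric, monotone in both sets, and at least 1, and $\rho(I,I^c)=\mathrm{rk}(I)$. The backgrounds attaining all these maxima simultaneously form a nonempty Zariski-open set $\mathcal G$. The same definitions apply to any finite set of modes.

The next claim is a version, for product backgrounds, of the max-rank inequality of Briët et al. (2023, theorem 1.13).

**Claim 1.** *For disjoint $S,T,T'$ we have $\rho(S,T\cup T')\le\rho(S,T)\,\rho(S,T')$.*

*Proof.* See app. A.1.

We use the following published results.

**Fact 1** (Song et al., 2021). *For real or complex matrices, $\mathrm{rank}\sum_{i=1}^K R_i\odot S_i^\top\le K\cdot\mathrm{rank}\sum_{i=1}^K R_i\odot S_i$. Equivalently, $\mathrm{rk}(I\triangle I')\le\mathrm{rk}(I)\,\mathrm{rk}(I')$.*

**Fact 2** (the Karcher mean; Karcher, 1977; Lim and Pálfia, 2012). *Given finitely many real positive definite matrices $P_j$ and positive weights $w_j$ summing to 1, there is a real positive definite $G$ with $\sum_jw_j\log(G^{-1/2}P_jG^{-1/2})=0$.*

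**Fact 3** (see Bhatia, 1997). *If $0\prec P\preceq P'$ then $\log P\preceq\log P'$. For symmetric $A,B$, the Golden–Thompson inequality $\mathrm{tr}\,2^{A+B}\le\mathrm{tr}(2^A2^B)$ holds.*

## 3 Convolutional arithmetic circuits and shift invariance

We follow the model of Cohen and Shashua. The input consists of patches $\mathbf x_p\in\mathbb R^s$, $p\in\Lambda$, treated as independent variables. Each patch is passed through $M$ linearly independent, square-integrable representation functions $f_0,\dots,f_{M-1}$. Each of $L$ hidden layers applies a linear map to the channels at every location, and then multiplies, channel by channel, over non-overlapping windows of size four. A linear map produces the output. The *width* is the largest number of channels in a hidden layer. The realized function has the form
$$h(\mathbf x)=\sum_{d\in\{0,\dots,M-1\}^\Lambda}\mathcal A_d\prod_{p\in\Lambda}f_{d_p}(\mathbf x_p).\tag{1}$$

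The *separation rank* $\mathrm{sep}(h;I,J)$ is the least number of products $g(\mathbf x_I)g'(\mathbf x_J)$ that sum to $h$. It equals $\mathrm{rk}_{\mathcal A}(I)$ (Cohen and Shashua, 2017, claim 1). As in that work, $(I^{odd},J^{even})$ denotes the checkerboard partition and $(I^{low},J^{high})$ the top–bottom one.

We call $h$ *shift invariant* if it is unchanged when the patches are translated by any element of $\Lambda$. By linear independence, this is equivalent to invariance of $\mathcal A$.

**Square pooling.** With $2\times2$ windows and $r$ channels in the last hidden layer, $h$ is a sum of $r$ products of four functions, one per quadrant. The top half and the left half therefore have rank at most $r$. If $h$ is shift invariant, so does every half. Define
$$\mathcal H_r=\{h\ne0\text{ as in eq. 1}:\ h\text{ is shift invariant and }\mathrm{rk}(X)\le r\text{ for every half }X\}.$$
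Our upper bounds hold on all of $\mathcal H_r$. They are thus unaffected by the widths of earlier layers, or by the pooling geometry inside the quadrants.

**Weight sharing.** We allow weights to depend on location, a setting that the analysis of Cohen and Shashua also covers. Our constructions share weights across pooling windows, and distinguish only the four positions inside a window.

Some dependence on position is necessary. Without it, $h$ is unchanged by swapping two patches in a first-layer window. Together with shifts, these swaps generate all permutations of $\Lambda$. Every balanced partition of a shift-invariant $h$ then has rank at most $r$, whatever the width.

## 4 Correlation analysis

### 4.1 Narrow networks

Below the threshold, shift invariance forces a rigid algebraic form.

**Theorem 1.** *Let $h\in\mathcal H_r$ with $r\le n/8$, and put $q=\mathrm{sep}(h;I^{low},J^{high})$. There are pairwise commuting $q\times q$ matrices $A_{p,d}$ and vectors $\mathbf u,\mathbf v$ such that*
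$$\mathcal A_d=\mathbf u^\top\Big(\prod_{p\in\Lambda}A_{p,d_p}\Big)\mathbf v .$$
*Consequently, for every partition $(I,J)$,*
$$\mathrm{sep}(h;I,J)\le\mathrm{sep}(h;I^{low},J^{high})\le r.$$

*Proof.* See app. A.2.

The top–bottom partition is the standard example of a partition that square pooling disfavors. For narrow shift-invariant networks it has the highest rank of all.

### 4.2 Wide networks

For larger widths we use an inequality that assumes neither a network nor any symmetry.

**Theorem 2.** *Let $\mathcal A\ne0$ be a real tensor with modes of dimension $M$ indexed by an $n\times n$ grid. Let $R$ be the product of $\mathrm{rk}(\text{row }i)$ over the $n$ rows, and let $C$ be the largest value of $\mathrm{rk}$ on a union of columns. Then every set of sites $I$ satisfies*
$$\mathrm{rk}(I)\le C^{9}R^{28+18\log M}.$$

*Proof.* See app. A.3.

The difficulty is that $I$ may cut each row differently, whereas a union of columns cuts all rows alike. For a single tensor on one row, a random cut captures in expectation a constant fraction of the log-rank of any fixed cut. We need this simultaneously for all tensors in a subspace, with a loss only logarithmic in its dimension. We obtain it by encoding ranks in positive definite matrices and applying matrix concentration around their Karcher mean.

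**Theorem 3.** *Every $h\in\mathcal H_r$ satisfies $\mathrm{sep}(h;I^{odd},J^{even})\le r^{n}$. For every partition $(I,J)$, it satisfies*
$$\mathrm{sep}(h;I,J)\le r^{(65+36\log M)\,n}.$$

*Proof.* See app. A.4.

### 4.3 Matching constructions

**Theorem 4.** *Let $k\le n$ be a power of two. There is a shift-invariant function $h_k$, using two representation functions, with*
$$\mathrm{sep}(h_k;I^{odd},J^{even})\ge2^{k(n/2-1)}.$$
*It is realized by a square pooling network of width at most $8^kn/k$, whose weights depend on location only through position within a pooling window.*

*Proof.* See app. A.5.

Taking $k=1$ gives rank at least $2^{n/2-1}$ at width $8n$. The threshold in theorem 1 is therefore optimal up to a factor of 64.

For general $r\ge8n$, take the largest power of two $k\le n$ with $8^kn\le r$. Then either $k=n$ or $k>\frac16\log(r/n)$. Combining this with theorem 3 and the trivial bound $M^{N/2}$ gives the following.

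**Corollary 1.** *Fix $M\ge2$ and $\epsilon>0$, and let $r\ge\max\{8n,n^{1+\epsilon}\}$. Over all partitions, and all shift-invariant functions realized by square pooling networks of width at most $r$ with location-dependent weights,*
$$\max\ \log\mathrm{sep}(h;I,J)=\Theta\big(\min\{\sqrt N\log r,\ N\}\big).$$
*The implied constants depend only on $M$ and $\epsilon$. The checkerboard partition attains this order.*

## 5 Shift invariance and pooling geometry

The bounds above are specific to pooling by quadrants. Suppose $n$ is a power of four. *Strip pooling* uses $1\times4$ windows until each row is reduced to one location, and $4\times1$ windows thereafter.

**Claim 2.** *If $n$ is a power of four, the function $h_n$ of theorem 4 is realized by a strip pooling network of width 32, whose weights depend on location only through position within a window.*

*Proof.* See app. A.5.

This function is shift invariant, and its checkerboard rank is at least $2^{N/2-\sqrt N}$, against a maximum of $2^{N/2}$ for $M=2$. By theorem 3, square pooling needs width at least $2^{\sqrt N/2-1}$ to reach that rank with *any* shift-invariant function. Under shift invariance, strips are thus exponentially more efficient than squares on the very partition that squares are known to favor.

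The advantage of strips comes from treating the two directions differently. Strip pooling also bounds the top–bottom rank by the width $r$. If the realized function is invariant to quarter turns as well as shifts, it lies in $\mathcal H_r$, and theorems 1 and 3 apply. App. B shows that under this larger symmetry group, no geometry with size-four windows avoids a similar ceiling on the checkerboard, when correlation is measured in $L^2$.

## 6 Discussion

With square pooling, the strong correlations available to a generic narrow network are incompatible with shift invariance. Up to width $\sqrt N/8$, an invariant function has no partition that outranks the coarse one. At any polynomial width and fixed $M$, the log-separation rank is $O(\sqrt N\log N)$, compared with $\Theta(N)$ in the absence of invariance.

The rank results assume exact invariance to cyclic shifts by a single patch, and the $L^2$ results allow only small errors. We make no claim about rectifier networks, or about overlapping convolutions that cross quadrant boundaries. The exact location of the threshold between $n/8$ and $8n$ remains open, as does the exact order of the log-rank for widths $n^{1+o(1)}$ above it. We also do not know whether the factor $\log M$ in theorem 2 is needed.

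## A Deferred proofs

### A.1 Proof of claim 1

Fix a background attaining $\rho(S,T\cup T')$. For product inputs $y$ on $T$ and $y'$ on $T'$, let $\Phi(y,y')$ be the functional $\langle\cdot,y,y'\rangle$ on $E_S$. These functionals span a space of dimension $\rho(S,T\cup T')$.

Let $a\le\rho(S,T)$ be the maximum over $y'$ of $\dim\mathrm{span}_y\Phi(y,y')$. Choose $y_1,\dots,y_a$ such that the $\Phi(y_i,y')$ are independent for one $y'$, and hence for a dense set of $y'$. For such $y'$, every $\Phi(y,y')$ is a combination of the $\Phi(y_i,y')$. It therefore lies in
$$\sum_{i=1}^a\mathrm{span}_{y''}\Phi(y_i,y''),$$
a fixed space of dimension at most $a\,\rho(S,T')$. By continuity the same holds for all $y'$. ∎

### A.2 Proof of theorem 1

A *tile* is an $r\times r$ square. We show that the information passing out of a half can be stored in any one of its tiles, and that individual sites act on a tile by commuting operators.

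**Step 1: $r$ columns suffice.** Let $X$ be a horizontal half and $S\subseteq X$ a union of rows. Let $W_{c,j}$ be the part of $S$ in columns $c,\dots,c+j-1$. We claim that
$$\rho(W_{c,r},X^c)=\rho(S,X^c).\tag{2}$$

For $W\subseteq X$ put
$$Z_W(z)=\{b\in E_{X^c}:\langle a,b\rangle_z=0\text{ for all }a\in E_W\}.$$
This space shrinks as $W$ grows, and it does not depend on $z_p$ for $p\in W$. For $z\in\mathcal G$ its codimension is $\rho(W,X^c)$.

By shift invariance, $\delta_j=\rho(W_{c,j},X^c)$ does not depend on $c$. Since $1\le\delta_0\le\dots\le\delta_r\le r$, there is $j<r$ with $\delta_j=\delta_{j+1}$. For $z\in\mathcal G$, inclusion and equality of dimensions give
$$Z_{W_{c,j+1}}(z)=Z_{W_{c+1,j}}(z)=Z_{W_{c+1,j+1}}(z).$$
So $Z(z):=Z_{W_{c,j+1}}(z)$ is independent of $c$. In particular, $Z(z)=Z(z')$ whenever $z,z'\in\mathcal G$ differ only in one column of $S$.

Fix $z\in\mathcal G$, and replace its vectors on $S$ by new vectors $z'_p$, one column at a time. The requirement that all intermediate backgrounds lie in $\mathcal G$ is Zariski-open in $z'$. It holds at $z'=z$, and hence for generic $z'$. Thus every $b\in Z(z)$ satisfies $\langle\bigotimes_{p\in S}z'_p,\,b\rangle_z=0$ for generic $z'$, and so for all $z'$.

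Product inputs span $E_S$, so $Z(z)\subseteq Z_S(z)$. This gives $\delta_r\ge\rho(S,X^c)$ and proves eq. 2. The same statement holds with rows and columns exchanged.

**Step 2: pairs of tiles.** From now on fix $z\in\mathcal G$ and omit it from the notation. Say that $W\subseteq X$ *determines* $X$ if $\rho(W,X^c)=\mathrm{rk}(X)$. This means that inputs on $W$, padded with $z$, span $E_X$ modulo the kernel of the pairing with $E_{X^c}$. So if $W$ determines $X$ and $W'$ determines $X^c$, then $\rho(W,W')=\mathrm{rk}(X)$.

Let $X$ be a horizontal half and $Y$ a vertical half. Let $S\subseteq X$ and $S'\subseteq X^c$ each consist of $r$ consecutive rows. By step 1, $Y\cap S$ determines $Y$, and $Y^c\cap S'$ determines $Y^c$. Hence
$$\mathrm{rk}(Y)=\rho(Y\cap S,\,Y^c\cap S')\le\rho(S,X^c)\le\mathrm{rk}(X).$$
Exchanging directions gives the reverse inequality. So all halves have rank $q$, and $S$ determines $X$.

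By step 1 again, every tile in $X$ determines $X$, and likewise for vertical halves. Two disjoint tiles occupy disjoint rows or disjoint columns, so they lie in complementary halves. We conclude that
$$\rho(F,F')=q\quad\text{for all disjoint tiles }F,F'.\tag{3}$$

**Step 3: uncrossing.** Call $S$ *tight* if $\mathrm{rk}(S)=q$ and both $S$ and $S^c$ contain tiles. By eq. 3, a tight set is determined by any tile $F$ inside it. There is therefore a linear *compression* $E_S\to E_F$, $a\mapsto f$, such that $\langle a,b\rangle=\langle f,b\rangle$ for all $b\in E_{S^c}$.

Tight sets can be uncrossed in the same way as minimum cuts in a graph:

> If $S,S'$ are tight, and both $S\cap S'$ and $(S\cup S')^c$ contain tiles, then $S\cup S'$ and $S\cap S'$ are tight.

To see this, take a tile $F\subseteq S\cap S'$. Given an input on $S\cup S'$, compress $S$ to $F$, and then compress $S'$ to $F$. This shows that
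$$\mathrm{rk}(S\cup S')=\rho(F,(S\cup S')^c)\le\mathrm{rk}(S)=q.$$
Eq. 3 gives the reverse inequality. The statement about $S\cap S'$ follows by taking complements.

**Step 4: a tile plus one site is tight.** A band of $w$ consecutive rows or columns, with $r\le w\le n/2$, is the intersection of two halves whose union misses a band of width $w$. It is therefore tight. By complementation, so are all bands of width between $r$ and $n-r$. Intersecting two such bands shows that every rectangle with both sides in $[r,n-r]$ is tight. In particular, tiles are tight.

Let $F$ be a tile and $p$ a site. The set $F\cup\{p\}$ lies in a square of side $r+n/2$. Since $r\le n/8$, it lies in a square $Q$ of side $n-3r$. Let $Q^+$ be the concentric square of side $n-r$.

For $p'\in Q$, the set $Q^+\setminus\{p'\}$ is the union of four tight rectangles: the parts of $Q^+$ strictly above, to the right of, below, and to the left of $p'$. Consecutive rectangles share a corner tile of $Q^+$, and $(Q^+)^c$ contains a tile. By step 3, $Q^+\setminus\{p'\}$ is tight.

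Now intersect $Q$ successively with these sets, for all $p'\in Q\setminus(F\cup\{p\})$. At each stage both sets contain $F$ and lie in $Q^+$, so step 3 applies. Hence $F\cup\{p\}$ is tight.

**Step 5: commuting operators.** Fix 64 disjoint tiles, and let $F$ be one of them. All tiles below are taken from this family. Let $V$ be $E_F$ modulo the kernel of the pairing with $E_{F^c}$, so that $\dim V=q$. By eq. 3, a class $[f]\in V$ is determined by its pairings with inputs on any single other tile. We refer to this as *testing* on that tile.

Let $p\notin F$, and write $x_p$ for a vector $x\in\mathbb R^M$ placed at $p$. By step 4, for each $f\in E_F$ there is $f'\in E_F$ with
$$\langle f,x_p,b\rangle=\langle f',b\rangle\quad\text{for all inputs }b\text{ on the remaining sites}.\tag{4}$$
Testing on a tile that avoids $p$ shows that $[f']$ is a bilinear function of $[f]$ and $x$. Write $[f']=O_p(x)[f]$.

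For $p\ne p'$, apply eq. 4 in both orders and test on a tile that avoids both sites. This shows that $O_p(x)$ and $O_{p'}(x')$ commute. For $S\subseteq F^c$, extend $O(\bigotimes_{p\in S}x_p)=\prod_{p\in S}O_p(x_p)$ linearly to $E_S$. Then eq. 4 holds with any $g\in E_S$ in place of $x_p$, and with $[f']=O(g)[f]$.

Now let $p$ be any site, possibly in $F$. Choose a tile $F_p\ne F$ that avoids $p$. Compressing $F_p\cup\{p\}$ to $F_p$ gives $g_p(x)\in E_{F_p}$, linear in $x$, such that $\langle x_p,b\rangle=\langle g_p(x),b\rangle$ for all inputs $b$ outside $F_p\cup\{p\}$. Put $A_p(x)=O(g_p(x))$. Testing on a third tile that avoids $p$ gives:

- if $p\notin F$, then $A_p(x)=O_p(x)$;
- if $p\in F$, then $A_p(x)[f\otimes z_p]=[f\otimes x_p]$ for all $f\in E_{F\setminus\{p\}}$.

The first identity expresses $O_p(x)$ through operators at other sites, so $O_p(x)$ also commutes with $O_p(x')$. Hence all the operators $O_p(x)$ commute, and therefore so do all the $A_p(x)$.

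Let $\mathbf v=[\bigotimes_{p\in F}z_p]$, and define $\mathbf u^\top[f]=\langle f\rangle$. The two identities and eq. 4 show that the value of $\mathcal A$ on any product input $\bigotimes_px_p$ is $\mathbf u^\top\prod_pA_p(x_p)\,\mathbf v$. Taking standard basis vectors gives the stated form.

Finally, order the product with the sites of $I$ first. This factors the matricization through $V$, so $\mathrm{rk}(I)\le q$. ∎

### A.3 Proof of theorem 2

We need three auxiliary claims. The first limits cancellation in a sum of Kronecker products. It uses the classical maximal-rank argument of Flanders (1962). Related min-rank estimates appear in Briët et al. (2023).

**Claim 3.** *Let $A_1,\dots,A_q$ be linearly independent matrices. Suppose every combination of them with nonzero coefficient on $A_1$ has rank at least an integer $\tau\ge1$. Then for all matrices $B_1,\dots,B_q$ of a common size,*
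$$\mathrm{rank}\sum_jA_j\odot B_j\ \ge\ \tau\cdot\mathrm{rank}(B_1)/q^2 .$$

*Proof.* Let $\Psi=\sum_jA_j\odot B_j$, let $\mathcal U$ be the span of the $A_j$, and let $\chi(A)$ be the coefficient of $A_1$ in $A\in\mathcal U$. The functional $\chi$ is a combination of $q$ entry functionals, so $B_1$ is a combination of $q$ blocks of $\Psi$. Thus $\mathrm{rank}\,\Psi\ge\mathrm{rank}(B_1)/q$, which suffices if $\tau<q$.

Assume $\tau\ge q$. Let $W$ be any subspace of the codomain of the $A_j$ with $\dim W\le\tau-q$. For a vector $x$, define a map on $\mathcal U$ by $\varphi_x(A)=Ax\bmod W$, and choose $x$ to maximize its rank. Then $\varphi_{x'}(\ker\varphi_x)\subseteq\mathrm{im}\,\varphi_x$ for every $x'$, since otherwise $\varphi_{x+\varepsilon x'}$ would have larger rank for small $\varepsilon\ne0$.

So a nonzero $A\in\ker\varphi_x$ has its range in $W+\mathcal Ux$. This space has dimension at most $\dim W+q-1<\tau$, which forces $\chi(A)=0$. Hence $\chi$ factors through $\varphi_x$. That is, there is $y\perp W$ with $y^\top Ax=\chi(A)$ for all $A\in\mathcal U$.

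Apply this for $i=1,\dots,\lfloor\tau/q\rfloor$, with $W=\sum_{i'<i}\mathcal Ux_{i'}$, to obtain vectors $x_i,y_i$. The block matrix with blocks $\sum_j(y_i^\top A_jx_{i'})B_j$ is obtained from $\Psi$ by left and right multiplication. It is block triangular, with $B_1$ in every diagonal block. Therefore $\mathrm{rank}\,\Psi\ge\lfloor\tau/q\rfloor\,\mathrm{rank}(B_1)$, and $\lfloor\tau/q\rfloor\ge\tau/q^2$. ∎

Write $T\sim\mu_t$ if $T\subseteq[n]$ contains each element independently with probability $t$. The second claim uses the trace-exponential method of Ahlswede and Winter (2002). Its bound does not depend on $n$.

**Claim 4.** *Let $c>0$, and let $P_T$, $T\subseteq[n]$, be positive definite $q\times q$ matrices with $P_{T\cup\{p\}}\preceq P_T\preceq2^cP_{T\cup\{p\}}$ for all $T,p$. Let $\kappa(T,T')$ be the least real number $\kappa$ such that $P_T\preceq2^\kappa P_{T'}$. For any coupling of $T\sim\mu_{1/2}$ and $T'\sim\mu_{1/3}$,*
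$$\mathbb E\,\kappa(T,T')\le2c\log q.$$

*Proof.* Put $\theta=\log(4/3)\in(0,1)$. A common congruence of the $P_T$ changes neither the hypothesis nor $\kappa$. By fact 2 we may thus assume that $\log P_T$ has mean zero under $\mu_\theta$. Put $H_T=-\frac1c\log P_T$. Fact 3 gives
$$0\preceq H_{T\cup\{p\}}-H_T\preceq\mathrm{Id}.$$

Identify a set with its indicators $t_1,\dots,t_n$. Let $G_j$ be the mean of $H$ when $t_1,\dots,t_j$ are fixed and the remaining indicators are drawn with probability $\theta$. Then $G_0=0$, $G_n=H$, and
$$G_j-G_{j-1}=(t_j-\theta)\Delta_j,$$
where $0\preceq\Delta_j\preceq\mathrm{Id}$ and $\Delta_j$ depends only on $t_1,\dots,t_{j-1}$. For $x\in[0,1]$,
$$\tfrac12\,2^{\theta x}+\tfrac12\,2^{-(1-\theta)x}\le1,\qquad\tfrac23\,2^{-\theta x}+\tfrac13\,2^{(1-\theta)x}\le1,$$
because both left-hand sides are convex and equal 1 at $x=0$ and $x=1$.

Under $\mu_{1/2}$, the first inequality gives $\mathbb E_{t_j}2^{-(t_j-\theta)\Delta_j}\preceq\mathrm{Id}$. By Golden–Thompson, $\mathbb E\,\mathrm{tr}\,2^{-G_j}$ is then non-increasing in $j$, so $\mathbb E\,\mathrm{tr}\,2^{-H_T}\le q$. Under $\mu_{1/3}$, the second inequality gives $\mathbb E\,\mathrm{tr}\,2^{H_{T'}}\le q$ in the same way.

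By Jensen's inequality, $\lambda_{\max}(-H_T)$ and $\lambda_{\max}(H_{T'})$ each have mean at most $\log q$. The claim follows from $\kappa(T,T')\le c\,\lambda_{\max}(-H_T)+c\,\lambda_{\max}(H_{T'})$. ∎

**Claim 5.** *Let $\mathcal S$ be a finite set of nonzero tensors in $(\mathbb R^M)^{\otimes n}$, spanning a space $U$ of dimension $q$. For $B\subseteq[n]$ and $Y\sim\mu_{1/2}$,*
$$\mathbb E\max_{v\in\mathcal S}\big[\log\mathrm{rk}_v(B)-9\log\mathrm{rk}_v(Y)\big]\le9(1+2\log M)\log q .$$

*Proof.* Put $w_T(v)=\rho_v(B\cap T,\,B^c\cap T)$. This is subadditive in $v$ and unchanged by nonzero scaling. Monotonicity and claim 1 give $1\le w_T\le w_{T\cup\{p\}}\le Mw_T$. For $\beta>0$, define operators on $U$ by
$$P_T=\sum_{v\in\mathcal S}w_T(v)^{-\beta}\,vv^\top .$$
They satisfy the hypothesis of claim 4 with $c=\beta\log M$.

Fix $T,T'$ and $v\in\mathcal S$. The tensors $v'\in\mathcal S$ with $w_{T'}(v')<w_{T'}(v)/q$ do not span $v$. Otherwise $v$ would be a combination of at most $q$ of them, contradicting subadditivity. Choose $\xi\in U$ orthogonal to these tensors, with $\xi^\top v=1$. Then
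$$w_T(v)^{-\beta}\le\xi^\top P_T\xi\le2^{\kappa(T,T')}\,\xi^\top P_{T'}\xi\le2^{\kappa(T,T')}c_0\,\big(w_{T'}(v)/q\big)^{-\beta}.$$
The constant $c_0$ is independent of $\beta$, and by finiteness it can be taken uniform in $T'$ and $v$. Take logarithms, divide by $\beta$, maximize over $v$, and apply claim 4. Letting $\beta\to\infty$ gives
$$\mathbb E\max_{v\in\mathcal S}\log\frac{w_{T'}(v)}{w_T(v)}\le(1+2\log M)\log q\qquad(T\sim\mu_{1/2},\ T'\sim\mu_{1/3}).\tag{5}$$

Now take $T=(B\cap Y)\cup(B^c\cap Y^c)$. Then $T\sim\mu_{1/2}$ and $w_T(v)\le\mathrm{rk}_v(Y)$.

Color the elements of $[n]$ independently and uniformly with three colors. Let $T_{ab}$ consist of the elements of $B$ with color $a$ and the elements of $B^c$ with color $b$. Each $T_{ab}$ has law $\mu_{1/3}$, and claim 1 gives $\mathrm{rk}_v(B)\le\prod_{a,b}w_{T_{ab}}(v)$. Summing eq. 5 over the nine sets $T_{ab}$ finishes the proof. ∎

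**Completing the proof of theorem 2.** Let $U_i$ be the space of tensors on row $i$ obtained by applying $\mathcal A$ to arbitrary inputs on the other rows. Put $q_i=\dim U_i=\mathrm{rk}(\text{row }i)$. Then $\mathcal A\in U_1\otimes\dots\otimes U_n$ and $R=\prod_iq_i$. Let $B_i\subseteq[n]$ be the part of $I$ in row $i$.

For each $i$ and each $Y\subseteq[n]$, choose a *greedy basis* of $U_i$: each basis vector minimizes $\mathrm{rk}_v(Y)$ among the vectors $v$ outside the span of its predecessors. Any combination with nonzero coefficient on a given basis vector then has rank at least that of the basis vector.

Let $\mathcal S_i$ be the union of these bases over all $Y$. Apply claim 5 to each $\mathcal S_i$ and sum over $i$. This yields a single set $Y$ such that, for all choices of $v_i\in\mathcal S_i$,
$$\prod_i\mathrm{rk}_{v_i}(B_i)\le R^{9+18\log M}\Big(\prod_i\mathrm{rk}_{v_i}(Y)\Big)^9.\tag{6}$$

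Expand $\mathcal A$ in the product of the greedy bases for this $Y$, and consider a term $v_1\otimes\dots\otimes v_n$ with nonzero coefficient. Matricize w.r.t. the union of the columns in $Y$, which turns tensor products across rows into Kronecker products. Let $\mathcal A'$ be the tensor on rows $2,\dots,n$ that multiplies $v_1$ in the expansion. Claim 3 gives
$$\mathrm{rk}_{\mathcal A}(Y)\ge\mathrm{rk}_{v_1}(Y)\,\mathrm{rk}_{\mathcal A'}(Y)/q_1^2 .$$
Continuing row by row until a nonzero scalar remains, we obtain $\prod_i\mathrm{rk}_{v_i}(Y)\le R^2C$.

By eq. 6, each nonzero term has rank at most $C^9R^{27+18\log M}$ under $I$. There are at most $R$ terms. ∎

### A.4 Proof of theorem 3

The symmetric difference of the horizontal halves starting at rows $0,\dots,n/2-1$ is the set of even rows. The same holds for columns. The checkerboard is the symmetric difference of these two sets, and hence of $n$ halves. Fact 1 gives the bound $r^n$.

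Every row is an intersection $X\cap X'$ of two halves. By claim 1 and monotonicity,
$$\mathrm{rk}(X\cap X')\le\rho(X\cap X',X^c)\,\rho(X\cap X',X\setminus X')\le\mathrm{rk}(X)\,\mathrm{rk}(X')\le r^2 .$$
The same holds for columns. So $R\le r^{2n}$ in theorem 2.

Any union of columns, or its complement, consists of at most $n/2$ columns. Claim 1 and monotonicity therefore give $C\le r^n$. Substituting these bounds in theorem 2 proves the result. ∎

### A.5 Proof of theorem 4 and claim 2

Define two tensors on a row, with indices $d_j\in\{0,1\}$ for $j\in\mathbb Z_n$:
$$g_d=(-1)^{\sum_jd_jd_{j+1}},\qquad e_d=\mathbb 1[d=0].$$
The first is the cluster state of Briegel and Raussendorf (2001) on a ring. Put $m=n/k$, and let $h_k$ have the coefficient tensor
$$\mathcal A=\sum_{t\in\mathbb Z_m}\ \bigotimes_{\text{rows }i}\begin{cases}g&i\equiv t\pmod m,\\ e&\text{otherwise.}\end{cases}$$
We call the $k$ rows carrying $g$ in a summand *active*. Horizontal shifts preserve each summand, and vertical shifts permute the summands. So $h_k$ is shift invariant.

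**Rank.** Split a row into its alternating sites. The exponent of $g$ becomes the bilinear form $\sum_{j\in\mathbb Z_{n/2}}y_j(x_j+x_{j+1})$, which has rank $n/2-1$ over $\mathbb F_2$. The distinct rows of the matricization are thus $2^{n/2-1}$ distinct characters, and its real rank is $2^{n/2-1}$.

On each row $i\not\equiv0\pmod m$, apply the product input with $(1,-1)$ at one site and $(1,0)$ at all others. This sends $g$ to 0 and $e$ to 1. Only the summand $t=0$ survives, leaving $g^{\otimes k}$. Product inputs cannot increase matricization rank, so the checkerboard rank is at least $2^{k(n/2-1)}$.

**Square pooling.** We have $g_d=\mathrm{tr}\prod_j\Gamma_{d_j}$ for the $2\times2$ matrices $\Gamma_d(a,b)=\mathbb 1[a=d](-1)^{db}$.

Consider a $2^l\times2^l$ block. An offset $t\in\mathbb Z_m$, measured from its top row, makes at most $k$ of its rows active. Choose a left and a right index in $\{0,1\}$ for each active row. The associated *block tensor* is the tensor product of the chosen entries of the partial matrix products on the active rows, with the all-zeros indicator on the other rows. For $l=0$, block tensors correspond to linear combinations of $f_0$ and $f_1$.

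A block tensor at level $l+1$ is a sum, over one middle index per active row, of products of four block tensors at level $l$. Give hidden layer $l$ one channel for each choice of offset and of left, middle and right indices. This requires at most $m8^k$ channels.

In each channel, the linear map at each of the four window positions outputs the required level-$l$ block tensor, which is a linear combination of the preceding layer's channels. Pooling multiplies the four. The output layer sums over offsets, middle indices, and equal left and right indices. The same weights serve every window.

**Strip pooling.** For $k=n$ we have $\mathcal A=g^{\otimes n}$. A $1\times4$ window multiplies four $2\times2$ matrices, using one channel for each assignment of five binary indices. That is 32 channels. Once the rows are complete, a single channel takes the trace in each row and multiplies the rows together. ∎

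## B Shift invariance and the $L^2$ distance from separable functions

Let $h$ be as in eq. 1, with $\|h\|=1$. Let $D(h;I,J)$ be its $L^2$ distance from the functions separable w.r.t. $(I,J)$. Cohen and Shashua (2017, app. B) show that $1-D^2=\sigma_1^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the matricization in orthonormal bases. They also construct networks of width two with $1-D^2\le2^{-N/4}$ on the checkerboard.

In the next theorem only the target $h$ is required to be invariant. The approximating network is not.

**Theorem 5.** *Let $h$ be as in eq. 1, shift invariant and of unit norm. Suppose it is within $L^2$ distance $\varepsilon$ of a function realized by a deep network with $r$ channels in its last hidden layer. Put $\eta=1+\log r+\frac12\varepsilon^2N\log M$.*

1. *If the network uses square pooling, then $1-D^2(h;I,J)\ge2^{-2n\eta}$ for every partition $(I,J)$.*
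2. *If $h$ is also invariant to quarter turns, then for any pooling geometry with non-overlapping size-four windows, $1-D^2(h;I^{odd},J^{even})\ge2^{-2\lceil2n\ln N\rceil\eta}$.*

*Proof.* Let $\mathrm{ent}(I)$ be the Shannon entropy of $(\sigma_i^2)$ for the partition $(I,I^c)$. Then $1-D^2\ge2^{-\mathrm{ent}(I)}$. This is the von Neumann entropy of a subsystem of a pure state. It is therefore subadditive on disjoint sets, and it satisfies weak monotonicity (Lieb and Ruskai, 1973):
$$\mathrm{ent}(S\setminus S')+\mathrm{ent}(S'\setminus S)\le\mathrm{ent}(S)+\mathrm{ent}(S').\tag{7}$$

We first use the averaging argument of Razborov (1992) to show that if $I$ lies in the Boolean algebra generated by $X_1,\dots,X_m$, then
$$\mathrm{ent}(I)\le2\sum_j\mathrm{ent}(X_j).\tag{8}$$

Let $S_j$ be a uniformly random member of the algebra generated by $X_1,\dots,X_j$, so that $\mathrm{ent}(S_0)=0$. The parts of $S_j$ inside and outside $X_j$ are distributed as $X_j\setminus S_{j-1}$ and $S_{j-1}\setminus X_j$ respectively. Subadditivity and eq. 7 give
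$$\mathbb E\,\mathrm{ent}(S_j)\le\mathbb E\,\mathrm{ent}(S_{j-1})+\mathrm{ent}(X_j).$$
The same two properties give $\mathrm{ent}(I)\le\mathrm{ent}(S_m)+\mathrm{ent}(S_m\triangle I)$. Both sets on the right are uniform in the algebra, which proves eq. 8.

Let $X$ be the union of two of the four receptive fields joined by the last pooling operation, so that $|X|=N/2$. The network's function has separation rank at most $r$ under $X$. By the Eckart–Young theorem, the singular values of $h$ under $X$ satisfy $\sum_{i>r}\sigma_i^2\le\varepsilon^2$. At most $M^{N/2}$ of them are nonzero, so $\mathrm{ent}(X)\le\eta$. The same bound holds for every image of $X$ under a symmetry of $h$.

For part 1, the $n$ halves used in app. A.4 separate every pair of sites. They generate all subsets of $\Lambda$, and eq. 8 gives the result.

For part 2, we first check that any set of $N/2$ sites cuts at least $2n$ of the $2N$ edges of the torus. Call a row or column *mixed* if it meets both sides, in which case it contributes at least two cut edges. If all rows or all columns are mixed, we are done. Otherwise some row and some column lie entirely on one side, necessarily the same side. Each of the $N/2$ sites on the other side then lies in a mixed row and a mixed column. The numbers of mixed rows and mixed columns thus have product at least $N/2$, and hence sum at least $n$.

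Now let $p$ and $p+v$ have different checkerboard colors, and put $v^\perp=(-v_2,v_1)$. The matrix with columns $v,v^\perp$ has odd determinant, so it is invertible modulo $n=2^L$. The pairs $\{p',p'+v\}$ and $\{p',p'+v^\perp\}$ therefore form a graph isomorphic to the torus.

Let $\pi$ be a uniformly random shift, composed with a quarter turn with probability $1/2$. It maps $\{p,p+v\}$ to a uniformly random edge of this graph. Hence $\pi^{-1}(X)$ separates $p$ from $p+v$ with probability at least $1/n$.

Take $m=\lceil2n\ln N\rceil$ independent images of $X$. The probability that some differently colored pair is never separated is at most $(N^2/4)\,e^{-m/n}<1$. So for some choice of images, the checkerboard lies in the algebra they generate. Eq. 8 completes the proof. ∎
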